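# Tracking Dividing Cells in a Single Lane: ETH-Tight Bounds for Scored Detections

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking objects that can split is NP-hard on arbitrary graphs. In practice, however, nearby detections are linked at a cost given by their squared distance, and cells are often confined to a lane. We ask: (1) Does hardness survive on a line? (2) How much time can this geometry save? The model used in the experiments of Mihaylova et al. [2026] is solvable in polynomial time. We show that a charge for starting a track, however small relative to the link reward, makes it NP-hard on a line. When detections also carry scores of either sign, we determine the complexity on a line up to a constant in the exponent. Suppose there are $n$ detections, and at most $\Delta$ from one frame fit within the linking distance. Then time $2^{O(\sqrt{n\log\Delta})}$ suffices. Under the Exponential Time Hypothesis (ETH), time $2^{o(\sqrt{n\log\Delta})}$ does not, for $\Delta$ ranging from a large constant to $n$. In the plane, with scores and unrestricted density, ETH excludes time $2^{o(n)}$ even for a constant number of frames.

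## 1 INTRODUCTION

*Multi-object tracking* (MOT) joins detections in successive frames into trajectories, which branch when cells divide. Some experiments make this task essentially one-dimensional. Examples are bacteria in the "mother machine" [Jug et al., 2014] and the microfluidic lanes analyzed by Mihaylova et al. [2026].

Several formulations of tracking with division are NP-hard [Haubold et al., 2016, Jug et al., 2016], as is finding a largest binary tree in a directed acyclic graph [Chandrasekaran et al., 2019]. Mihaylova et al. [2026] prove hardness for sparse graphs with one layer of splitting, and propose the use of Max-SAT solvers. Their reduction chooses the edges freely, whereas their experiments derive edges and weights from positions.

To our knowledge, the complexity of this geometric problem has not been determined. On a line, optimal links never cross, so one might hope for a polynomial algorithm. Our contributions are as follows:

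1. The experimental model of Mihaylova et al. reduces to matching. Adding a small uniform cost for starting a track makes it NP-hard in a single lane.
2. With start costs and detection scores, a lane can be solved in time $2^{O(\sqrt{n\log\Delta})}$, where $\Delta$ measures crowding.
3. Our main result is a matching lower bound under ETH, using scores of both signs. In particular, unrestricted lanes have complexity $2^{\Theta(\sqrt{n\log n})}$.
4. Under ETH, the same problem in the plane has complexity $2^{\Theta(n)}$.

Square-root exponents are familiar from grid-based reductions [Marx and Sidiropoulos, 2014, de Berg et al., 2018]. Related refinements include degree-dependent bounds [Berthe et al., 2023] and narrow grid tiling [Bhore et al., 2025]. The extra logarithm here comes from motion. A pattern of cells can slide along the lane while keeping the bits it encodes, and the distance it slides carries about $\log\Delta$ further bits between its ends.

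Section 2 collects the results we use, and Section 3 defines the problem. Section 4 proves the theorems, with two lemmas proved in the Appendix.

## 2 BACKGROUND

**Satisfiability.** ETH states that, for some $\delta>0$, 3-SAT on $N$ variables has no $O(2^{\delta N})$-time algorithm. Call a CNF formula *sparse* if each clause has one to three literals and each literal occurs at most twice. By the sparsification lemma [Impagliazzo et al., 2001] and the linear-size reduction of Tovey [1984], ETH excludes time $2^{o(N)}$ for sparse formulas.

**Planar formulas.** In *planar monotone 3-SAT*, each clause is all-positive or all-negative. The input includes a drawing without crossings, with the variables on a line and the two kinds of clauses on opposite sides. This problem is NP-complete [de Berg and Khosravi, 2012]. On each side, the drawing orders the literal occurrences, grouped by variable, so that no two clauses interleave.

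**Sorting blocks.** Take $M\ge3$ equal blocks of keys. Alternately pair the blocks as $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$, and sort within every pair. After $M$ rounds, all keys are sorted [Baudet and Stevenson, 1978].

Logarithms are binary. Running times omit factors polynomial in the input length.

## 3 PROBLEM DEFINITION

**Definition 1** (Geometric MOT). *An instance consists of frames $D_1,\dots,D_T$ of integer points, with $n$ detections in total. It also specifies integers $\tau>0$ and $\beta\ge0$, and an integer* score *$r(d)$ for each detection.*

*A* tracking *consists of a set $U$ of* used *detections and of* links *$x\to y$ between used detections in consecutive frames, with $\|x-y\|^2<\tau$. Each detection has at most one parent and at most two children. A used detection without a parent is a* root. *We maximize the weight*

$$\sum_{x\to y}\bigl(\tau-\|x-y\|^2\bigr)+\sum_{d\in U}r(d)-\beta\cdot\#\text{roots}.$$

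For $r\equiv0$ and $\beta=0$, this is the problem solved in Section 6 of Mihaylova et al. [2026]. Scores and start costs are standard [Zhang et al., 2008]. They correspond to the confidence edges and appearance events in Section 3.1 of Mihaylova et al., except that we allow negative weights. Max-SAT still applies, since a cost on a variable is, up to a constant, a reward on its negation.

**Definition 2** (Lane, Crowding). *A* lane *is an instance in dimension one. Its* crowding *is the least integer $\Delta\ge2$ such that every half-open interval of length $\sqrt\tau$ contains at most $\Delta$ detections of each frame.*

## 4 THEORETICAL RESULTS

### 4.1 WHERE HARDNESS BEGINS

We begin with an elementary observation.

**Theorem 1.** *In any dimension, geometric MOT can be solved in time $2^n$. If $r\equiv0$ and $\beta=0$, it can be solved in polynomial time.*

*Proof.* The number of roots is $|U|$ minus the number of links, so the weight equals

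$$\sum_{x\to y}\bigl(\tau+\beta-\|x-y\|^2\bigr)+\sum_{d\in U}\bigl(r(d)-\beta\bigr).\tag{1}$$

For fixed $U$, each pair of consecutive frames poses an independent bipartite matching problem, with two copies of every possible parent. In general, we try all $U$. If $r\equiv0$ and $\beta=0$, it is optimal to use every detection. □

**Theorem 2.** *For every fixed $\varepsilon\in(0,1]$, the decision version of geometric MOT is NP-complete on lanes with $r\equiv0$, crowding $2$, and $\beta\le\varepsilon\tau$.*

*Proof.* Membership in NP is clear. Take a planar monotone formula. Give its variables, in order, disjoint intervals $[s_v,e_v]$ whose endpoints are positive multiples of 10. On each side, number the occurrences of $v$, in order, by distinct multiples of 10 in its interval.

Write $[p,q]$ for a detection in frame $p+q$ at position $(p-q)R$, where $R$ is chosen below. For the positive side, create:

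- for each variable $v$, an *entry* $[s_v+1,s_v]$ and a *staircase* of points $[i+2,i]$ and $[i+3,i]$ for $s_v\le i\le e_v$;
- for each clause with smallest occurrence $a$ and largest occurrence $b$, a *bar* $[b+6,q]$ for $a\le q\le b$, and a *tip* at position $6R$ in frame $2b+7$;
- for each occurrence $i$ in that clause, a *leg* $[p,i]$ for $i+4\le p\le b+5$.

Build the negative side likewise, with positions negated. Add a *spine* detection at position $0$ in every frame. Set $\beta=n+1$, $R=\lceil\beta/\varepsilon\rceil$, and $\tau=R^2+1$.

Links between bracketed points increase $p$ or $q$ by one and have weight 1. Suppose an occurrence of another clause lies between $a$ and $b$. Since clauses do not interleave, that whole clause lies between $a$ and $b$, and its legs stop short of the bar at $b+6$. Thus, without passing through the spine, an entry reaches exactly the bars of the clauses containing its literal.

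A bracketed point's frame and its position divided by $R$ have the same parity. Hence the only links of length zero are the spine links and one link from each bar to its tip. Tips have no other links. Let $Z$ be the number of zero-length links, each of which has weight $\tau$. Since $\tau>\beta>n$, a tracking has weight at least $Z\tau-\beta$ exactly when it contains all of them and has one root.

$\Rightarrow$ Given a satisfying assignment, take the spine and the entries of the true literals. Add every detection reachable from these entries off the spine, choosing one parent for each. No detection gets more than two children, and every tip is reached.

$\Leftarrow$ The spine detection in frame $2s_v$ has a child on the spine, so it feeds at most one entry of $v$. This defines an assignment. Every tip descends from such an entry, so every clause is satisfied. □

### 4.2 AN ALGORITHM FOR LANES

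**Theorem 3.** *A lane with $n$ detections and crowding $\Delta$ can be solved in time $2^{O(\sqrt{n\log\Delta})}$.*

The graph of possible links can have treewidth $\Omega(n)$, so we sweep along the solution instead. A similar sweep is used for level planarity [Blažej et al., 2024].

*Proof.* Suppose $x<x'$ and $y<y'$, with links $x\to y'$ and $x'\to y$. Exchanging the children respects the distance threshold and gains $2(x'-x)(y'-y)>0$. So optimal links do not cross.

Let $B=\sqrt{n\log\Delta}$, and call a frame *small* if it has at most $B$ detections. Add an empty frame at each end. A strip from one small frame to the next has $H\le n/B+2$ frames. By (1), it suffices to solve every strip for each of the at most $4^B$ choices of used detections in its end frames. Dynamic programming then combines the strips.

Cut the line into half-open bins of length $\sqrt\tau$. Discard the bins that are empty in all frames, append one final bin, and number the bins consecutively. A link joins bins whose numbers differ by at most one. Add an unusable dummy to each bin of each frame.

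A *state* gives one current detection for each frame of the strip. It records whether that detection is used, and its numbers of parents and children so far. We require the current bins of adjacent frames to differ by at most two. There are $O(n)\cdot(60(\Delta+1))^H$ states.

A *move* either places a permitted link between current detections, or advances one frame to its next detection and decides whether to use it. A sequence of moves from the leftmost detections to the final dummies describes a tracking. The best sequence is found by a longest-path computation in an acyclic graph.

It remains to show that every noncrossing tracking is described. Follow such a tracking, advancing past a detection only after all its links are placed. Suppose we get stuck. Then every unfinished frame *waits* for an adjacent unfinished frame for one of two reasons:

1. its current detection has an unplaced link to a detection beyond the other frame's current one;
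2. its current bin is two ahead of the other frame's.

Some two adjacent frames must wait for each other. Two waits of the first kind give crossing links. Two of the second kind are contradictory. One of each gives a link between bins at least two apart. All three cases are impossible.

The total time is $2^{O(B+(n/B)\log\Delta)}=2^{O(B)}$. □

### 4.3 THE MATCHING LOWER BOUND

**Theorem 4.** *There is a constant $\Delta_0$ with the following property. Let $\Delta(n)$ be computable in time polynomial in $n$, with $\Delta_0\le\Delta(n)\le\max(n,\Delta_0)$ and $\Delta(n)\le\Delta(n+1)\le2\Delta(n)$. Under ETH, lanes with $n$ detections and crowding at most $\Delta(n)$ cannot be solved in time $2^{o(\sqrt{n\log\Delta(n)})}$. This holds even if all input numbers are polynomially bounded.*

We reduce through an intermediate model.

**Definition 3** (Sliding Program). *A* sliding program *acts on a row of compartments. Each holds a binary word, possibly empty, whose length at every step is fixed in advance. The initial bits are arbitrary. There are three kinds of steps:*

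- *A* local step *cuts each word into prescribed nonempty pieces of bounded length. It replaces each piece by a word of bounded length, possibly empty, according to a relation prescribed for that piece.*
- *A* regrouping *moves the compartment boundaries in a prescribed way, so that every bit stays in its compartment or enters an adjacent one.*
- *A* slide *of range $h\ge1$ requires every nonempty word to have the form $0^{2h}u\,0^{2h}$. It replaces that word by $0^{2h+c}u\,0^{3h-c}$, where each compartment chooses its own $c\in\{0,\dots,h\}$.*

*The program is* satisfiable *if some run completes all steps.*

Here "bounded" refers to an absolute constant.

**Lemma 1.** *Let $\phi$ be a sparse formula with $N$ variables, and let $\ell\ge2$ satisfy $k:=\ell2^\ell\le N$. In polynomial time, we can build a sliding program that is satisfiable exactly when $\phi$ is. It has $O(N/k)$ compartments of $O(k)$ bits each, and $O(N/\ell)$ steps.*

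**Lemma 2.** *Take a sliding program with $s$ steps and $M$ compartments of $O(k)$ bits each. In polynomial time, we can build a lane and a target weight that is attainable exactly when the program is satisfiable. The lane has $O(s)$ frames, $O(Mk)$ detections per frame, crowding $O(k)$, and polynomially bounded numbers.*

*Proof of Theorem 4.* For some integer constant $C$, the lemmas give at most $CN^2/\ell$ detections and crowding at most $C\ell2^\ell$. Set $\Delta_0=8C$, and assume $N\ge8$.

Let $\ell(n)\ge2$ be the largest $\ell$ with $\ell2^\ell\le\min(N,\Delta(n)/C)$. Choose the least $n$ with $n\ell(n)\ge CN^2$. Since $\ell(n)\le\ell(n-1)+1$, we have $n\ell(n)=O(N^2)$. Since $\Delta(n)\le CN^2$, we also have $\log\Delta(n)=O(\ell(n))$.

Apply the lemmas with $\ell=\ell(n)$. Pad to $n$ detections with isolated ones of score zero. The crowding is at most $\Delta(n)$, and $\sqrt{n\log\Delta(n)}=O(N)$. The supposed algorithm would therefore decide $\phi$ in time $2^{o(N)}$. □

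A second dimension allows any permutation of the bits in two frames. Theorem 1 then has the optimal order of exponent (see Appendix C).

**Theorem 5.** *Under ETH, geometric MOT in the plane, with scores of either sign, cannot be solved in time $2^{o(n)}$. This holds even when the number of frames is bounded by a suitable constant.*

## 5 DISCUSSION AND CONCLUSIONS

The hardness found by Mihaylova et al. [2026] extends to a single lane with their link weights, once starting a track has a cost. Without that cost or detection scores, matching suffices. With both, lanes admit a subexponential algorithm, and under ETH no solver or encoding improves its exponent by more than a constant factor.

These are worst-case statements about exact optimization. The scores in Theorems 4 and 5 are adversarial, and Theorem 3 treats a lane as exactly one-dimensional. For lanes with $r\equiv0$, we have proved NP-hardness but have not determined the exponent.

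## A PROOF OF LEMMA 1

We check $\ell$ equalities at once by packing their values into one number. Grouping of this kind is common in ETH reductions [e.g., Cygan et al., 2016].

**Scans.** Two local steps can run a nondeterministic automaton with boundedly many states and position-dependent transitions. The first surrounds each bit by the states of a permitted transition. The second checks that adjacent states agree, checks the initial and final states, and erases all states. We call this a *scan*.

**Layout.** Let $g=2^\ell$ and $h=3(g-1)$. A *block* consists of $0^{2h}1$, then $k$ *registers* $(a_i,b_i,z_i)$ of three bits each, then $0^{2h}$. Its registers form $\ell$ *groups* of $g$ consecutive registers. Write $z^A_0,\dots,z^A_{g-1}$ for the $z$-bits of group $A$.

A nonempty compartment holds one or two blocks. Its word therefore has the form $0^{2h}u\,0^{2h}$, where $u$ begins with 1.

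**Comparing two groups.** For groups $A,B$ in one compartment, we can require in $O(1)$ steps that $z^A_e=z^B_e=1$ for some $e$. Let $\alpha,\alpha'$ be the positions of $z^A_0,z^B_0$.

Slide with range $h$, and let $c$ be the chosen shift. Scan to check that the number of leading zeros is divisible by 3, and that positions $\alpha+h$ and $\alpha'+h$ hold ones. These positions now hold $z^A_e$ and $z^B_e$ for $e=(h-c)/3$.

Slide again, require exactly $3h$ leading zeros, and delete $h$ zeros at each end. This restores the word. An idle compartment does the same without checking the two ones.

**Permuting a compartment.** We can apply any fixed permutation $\pi$ to the $a$-bits of a compartment in $O(g)$ steps. Guess the $b$-bits, verify $a_i=b_{\pi(i)}$ for all $i$, and copy each $b_i$ into $a_i$.

For the verification, classify the equalities by the ordered pair of groups they involve. Divide each class into as few *chunks* of at most $\ell$ equalities as possible. There are at most $2\ell$ groups, and each takes part in at most $2(g/\ell+2\ell)$ chunks. Greedy colouring divides the chunks into $O(g/\ell+\ell)$ *batches*, such that no two chunks of a batch share a group. Each batch has at most $2\ell$ chunks and is processed as follows.

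1. Guess all $z$-bits afresh.
2. For $j=1,\dots,\ell$, consider the $j$th equality $a_i=b_{\pi(i)}$ of each chunk, if present, and let $A,B$ be its groups. Require that $z^A_e=1$ only if the $j$th binary digit of $e$ is $a_i$. Require that $z^B_e=1$ only if this digit is $b_{\pi(i)}$.
3. Compare the two groups of each chunk, one chunk at a time.

In step 2, two scans per $j$ serve the whole batch, because the automaton only needs to guess and remember one bit within each group. A successful comparison certifies every equality of its chunk. Conversely, if the equalities hold, set $z^A_e=z^B_e=1$ only for one $e$ that spells their values.

A batch takes $O(\ell)$ steps, so the total is $O(g+\ell^2)=O(g)$. With idle steps inserted, all compartments work in parallel.

**Checking the formula.** Use $M=\lceil20N/k\rceil$ blocks, one per compartment. Initialize the first $4N$ of the $a$-bits to quadruples $(x,x,\bar x,\bar x)$, guessing each variable $x$. Set the other $a$-bits to zero.

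There are at most $4N$ clauses. A fixed permutation therefore produces one quadruple per clause, consisting of its literals padded with zeros. Apply block sorting with the destinations as keys. This factors the permutation into $M$ rounds of fixed permutations on disjoint pairs of adjacent blocks.

In each round, regroup the pairs into common compartments, permute, and regroup back. Finally, require a 1 in each clause quadruple. Since $4\mid k$, no quadruple straddles two blocks. The number of steps is $O(Mg)=O(N/\ell)$. □

## B PROOF OF LEMMA 2

### B.1 WIRES

A *wire* is a bit that indicates whether a detection is used. We store a word $y_1\dots y_m$ on the wires $1y_1\,1y_2\dots1y_m$. The following operations act in parallel on disjoint sets of adjacent wires. The last two columns are explained in B.3.

| Operation | Effect | Output offsets | Logic term |
|---|---|---|---|
| keep | $a\mapsto c$, with $c=a$ | $0$ | $a-c$ |
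| drop | $a\mapsto$ nothing | none | $0$ |
| test | $a\mapsto c$, with $a=c=1$ | $0$ | $1-c$ |
| split | $a\mapsto cc'$, with $c=c'=a$ | $-1,1$ | $2a-c-c'$ |
| choose | $a\mapsto czc'$, with $a=z=c+c'=1$ | $-1,0,1$ | $(2-c-z-c')+(1-z)$ |
| join | $ab\mapsto c$, with $c\le a+b$ | $2$ | $0$ |
| cap | $ab\mapsto c$, with $c=a+b=1$ | $2$ | $(a+b-c)+(1-c)$ |

Every local step takes a bounded number of rounds of these operations. To see this, apply split, choose, two splits, and a cap whose output is dropped:

$$1\,a\ \mapsto\ 1\,1\,a\ \mapsto\ 1\,b\,1\,\bar b\,a\ \mapsto\ 1\,b\,1\,\bar b\,\bar b\,a\,a\ \mapsto\ 1\,a\,1\,\bar a\,a.$$

The cap forces $b=a$. Dropping $\bar b$ from the third word gives a guessed bit. Dropping wires from the last word gives duplication ($1a1a$), negation ($1\bar a$), or $1\bar aa$.

For disjunction, turn $1a\,1b$ into $1\bar aa\,1b\bar b$ and drop the middle 1. Join $a,b$ into $c$, and split to obtain $1\,\bar a\,c\,c\,c\,\bar b$. Join, test and drop the pairs $\bar a,c$ and $c,\bar b$. What remains is $1c$ with $c=a\vee b$.

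These gates also give a crossover [McColl, 1981]. From $a,\neg(a\wedge b),b$, duplications and gates on adjacent bits compute $a\oplus b$. From $a,a\oplus b,b$, they compute $b,a$. Thus we can implement any bounded relation by guessing its output, testing the relation, and dropping its input.

### B.2 PRICED LAYERS

Call a tracking *closed* if all its roots are in the first frame. We consider only closed trackings until the scores are defined in B.5. A *layer* is a pair of consecutive frames. Let $\Lambda$ be a large integer, fixed in B.5.

As in the duality for least-squares assignment [Aurenhammer et al., 1998], give each detection $x$ of the earlier frame a price $\psi(x)\ge0$. For $y$ in the later frame, put $\mu(y)=\min_x[(x-y)^2+\psi(x)]$. The *price term* of the layer is

$$\sum_{x\to y}(x-y)^2+2\sum_{x\text{ used}}\psi(x)-\sum_{y\text{ used}}\mu(y).$$

It equals

$$\sum_{x\to y}\bigl[(x-y)^2+\psi(x)-\mu(y)\bigr]+\sum_{x\text{ used}}\psi(x)\bigl(2-\#\text{children}(x)\bigr),$$

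in which every summand is nonnegative. We use two kinds of priced layers. In both, the price term is either zero or at least $\Lambda$.

**Nearest-neighbour layers.** All prices are zero, and all positions are multiples of $\Lambda$. The term vanishes exactly when every child is linked to a nearest detection of the earlier frame.

**Doubling layers.** The frames are $x_1<\dots<x_m$ and $y_1<y_1'<\dots<y_m<y_m'$. In at least one of them, all gaps are at least $\Lambda$. Choose prices with minimum $\Lambda$ and

$$\psi(x_{i+1})-\psi(x_i)=(x_{i+1}-x_i)(y_i'+y_{i+1}-x_i-x_{i+1}).$$

For $f_i(y)=(x_i-y)^2+\psi(x_i)$, this gives

$$f_{i+1}(y)-f_i(y)=(x_{i+1}-x_i)(y_i'+y_{i+1}-2y).$$

The difference is at least $\Lambda$ for $y\le y_i'$ and at most $-\Lambda$ for $y\ge y_{i+1}$. So $x_i$ is the cheapest parent of $y_i$ and $y_i'$, by a margin of at least $\Lambda$. The term vanishes exactly when every used $x_i$ has the children $y_i,y_i'$. In that case, both copy the wire $x_i$.

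### B.3 LOCAL STEPS AND REGROUPINGS

Choose $L=O(k)$ large enough for all offsets below. Compartment $j$ occupies $[o_j,o_{j+1})$, where $o_j=jL\Lambda$. In a *standard frame*, its $i$th wire lies at $o_j+4i\Lambda$. The first frame is standard, and we start by testing its constant wires.

A round of operations is a nearest-neighbour layer leaving a standard frame. Each operation places its outputs at the offsets in the table, measured from its first input in units of $\Lambda$. The nearest detections of each output are exactly the inputs of its operation.

If the price term vanishes, every logic term is nonnegative, as is each bracket in it. For choose, this uses the limit of two children. A logic term then vanishes exactly when the stated effect holds. Conversely, each stated effect can be realized with both terms zero.

Two more layers *restore* a frame to standard form. A doubling layer sends each wire to $y$ and $y+\Lambda$, where $y$ is its new standard position. A nearest-neighbour layer, with the logic term of keep, then retains the copy at $y$. We restore after every round. Restoring also implements regroupings.

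### B.4 SLIDES

Consider a compartment holding $u_1\dots u_m$. First test that it begins and ends with $2h$ zeros. We then insert two frames $X,Y$ whose positions are $o_j$ plus *unscaled* integer offsets. All nonempty compartments share these two frames.

**The frame $X$.** Replace each bit $u$ by the wires $u\,\bar u\,\bar u\,u$, dropping the constants. A doubling layer sends the wires of $u_i$ to the offsets $12(i-1)+\{0,\dots,7\}$. Within these eight positions, the used ones are $\{0,1,6,7\}$ if $u_i=1$, and $\{2,3,4,5\}$ otherwise.

**The frame $Y$.** Place $32h+12(m-3h)$ detections at the offsets $0,1,2,\dots$. Restore this frame, test its constant wires, and scan to check that the stored word has the form

$$R_a\,\gamma(v_1)\cdots\gamma(v_{m-3h})\,R_{a'},\qquad R_a=1^{8a}0^{8(h-a)},\qquad \gamma(v)=v\,\bar v\,0\,0\,\bar v\,v,$$

where $0\le a,a'\le h$. A local step then outputs $0^{2h}v_1\dots v_{m-3h}0^{2h}$.

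The layer $(X,Y)$ has no price term. Its logic term is $2|U\cap X|-|U\cap Y|$. This is nonnegative, and it vanishes exactly when every used detection of $X$ divides.

**The cost of the layer.** Suppose that all price and logic terms vanish, and that links from $X$ to $Y$ stay within their compartments. Our compartment uses $4m$ detections in $X$. In $Y$ it uses

$$8(h+a)+8(m-3h)+8(h+a').$$

This must equal $8m$, so $a+a'=h$.

By uncrossing, the cheapest assignment of children preserves order. It sends the first $h+a$ bits to $R_a$, the bit $u_{h+a+i}$ to $\gamma(v_i)$, and the last $h+a'$ bits to $R_{a'}$. The bits sent to the two ends are zeros, so the cost of their links depends only on $a$.

For a middle bit, list the relative positions of the parents, each twice, as $\xi(u)$. List those of the children as $\eta(v)$:

$$\begin{aligned}\xi(0)&=(2,2,3,3,4,4,5,5),&\eta(0)&=(0,2,3,4,6,8,9,10),\\ \xi(1)&=(0,0,1,1,6,6,7,7),&\eta(1)&=(0,1,2,4,6,8,10,11).\end{aligned}$$

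The origin of the children is displaced by $\sigma=4h-12a$, for every $i$. Both $\xi$-vectors sum to 28, and both $\eta$-vectors sum to 42. For $(u,v)=(0,0),(1,0),(0,1),(1,1)$, the values of $\|\eta(v)-\xi(u)\|^2$ are $66,34,88,40$. Hence the eight links cost

$$8\sigma^2+28\sigma+66-40u+14v+8\,[u\ne v].$$

No term couples the displacement to the bits. Summing over the compartment, the minimum total squared length is

$$A+8\cdot\#\{i:v_i\ne u_{h+a+i}\},\qquad A=F(a)-40\sum_i u_i+14\sum_i v_i.\tag{2}$$

Here $F$ is an efficiently computable integer function, polynomially bounded and independent of $\Lambda$.

The quantity $A$ is affine in the wires. Indeed, if $\rho_i$ is the wire for bit $8i$ of $R_a$, then

$$F(a)=F(0)+\sum_{i=1}^h\bigl(F(i)-F(i-1)\bigr)\rho_i.$$

Use this affine expression to define $A$ for all trackings. The compartment's *slide term* is the total squared length of the links entering its part of $Y$, minus $A$.

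Under the suppositions above, (2) shows that the slide term is nonnegative. It vanishes exactly when the assignment is cheapest and $v_i=u_{h+a+i}$ for all $i$. The output is then the slide with $c=h-a$, and every $c\in\{0,\dots,h\}$ can be realized.

### B.5 CHOOSING THE SCORES

Let $P$, $Q$ and $S$ be the sums of all price, logic and slide terms. Let $K$ be the sum of the absolute coefficients of all the functions $A$, including constants. Let $K'$ be the corresponding sum for $Q$. Neither depends on $\Lambda$, and always $S\ge-K$ and $Q\ge-K'$. Set

$$\Lambda=(K+1)(K'+1)+1,\qquad E=P+(K+1)Q+S.$$

A completed run of the program gives a closed tracking with $E=0$. All its links are shorter than $2L\Lambda$.

Conversely, suppose a closed tracking has $E\le0$.

1. We have $P<\Lambda$, so $P=0$.
2. All logic terms are now nonnegative integers. Since $S\ge-K$, they all vanish.
3. Hence $S\le0$, and every link in a slide layer has squared length at most $K$. Links between different compartments of such a layer have length at least $\Lambda$, so none occurs.
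4. By B.4, all slide terms are nonnegative, so they all vanish.

The tracking therefore describes a completed run.

Every link is counted once in $E$, in either $P$ or $S$. Thus

$$E=\sum_{x\to y}(x-y)^2+\lambda_0+\sum_{d\in U}\lambda_d$$

for polynomially bounded integers $\lambda_0,\lambda_d$. Use this formula for trackings that are not closed as well. Set

$$\tau=(2L\Lambda)^2,\qquad\beta=1+|\lambda_0|+\sum_d|\lambda_d|.$$

Let $r(d)=\beta-\lambda_d$ in the first frame, and $r(d)=-\tau-\lambda_d$ elsewhere. A tracking with $\omega$ roots outside the first frame has weight

$$\lambda_0-E-(\tau+\beta)\,\omega.$$

Since $E>-\beta$, this reaches the target $\lambda_0$ exactly when $\omega=0$ and $E\le0$.

Each program step takes $O(1)$ frames, with $O(k)$ detections per compartment in each. An interval of length $\sqrt\tau$ meets at most three compartments, so the crowding is $O(k)$. □

## C PROOF OF THEOREM 5

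Use the construction of Appendix B with one compartment of $O(N)$ bits and no slides. One local step creates the variable quadruples and the padding zeros of Appendix A. Another checks the clause quadruples. Between them, we need a fixed permutation $\pi$ of $w=O(N)$ wires.

Move wire $i$ through the positions

$$(4i\Lambda,\,0),\qquad\bigl(4i\Lambda,\ 4(w+1)\pi(i)\Lambda\bigr),\qquad\bigl(0,\ 4(w+1)\pi(i)\Lambda\bigr).$$

In both layers, the unique nearest predecessor of each detection belongs to the same wire. Nearest-neighbour price terms and the logic term of keep therefore copy the wires.

The last frame is a standard frame on the vertical axis, in permuted order, with scale $(w+1)\Lambda$. Continue along that axis. Take $\tau$ larger than every squared distance, and choose $\beta$ and the scores as in B.5.

The instance has $O(1)$ frames and $n=O(N)$ detections. Solving it in time $2^{o(n)}$ would contradict ETH. □
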